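# On the Cost of Translating Strong Negation into the Weak Completion Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logic programs under the Weak Completion Semantics (WCS) are known to have linear translations into programs with strong negation under the Answer Set Semantics (ASP). This paper investigates the converse direction, for programs without default negation that have an answer set on every three-valued input. A translation must keep the input and output atoms, but may add auxiliary atoms. We show that a translation always exists, and we characterize when it can be of polynomial size by a separation problem for monotone circuits. For certain programs with two rules and size $s$, this yields an unconditional lower bound of $2^{s^{\Omega(1)}}$, which also holds for translations into the well-founded semantics. We then determine how many context operators are needed to close the gap. For $m$ outputs, $m$ context operators always permit an acyclic translation of at most quadratic size. With $m-1$ of them, an acyclic translation can require size $2^{s^{\Omega(1)}}$, for every $m$ up to a fixed power of $s$.

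## 1 Introduction

The Weak Completion Semantics (WCS) [12, 26] is a three-valued logic programming semantics that is used to model human reasoning. Its rules can only have atoms in their heads, and an atom becomes false when all the reasons for it fail. Under the Answer Set Semantics (ASP) [10], strong negation allows us to state reasons for and against an atom separately. Consider the following premises, in the vocabulary of Byrne's suppression task [4]:

> *If she has an essay to write and the library is open, then she will study in the library.*
>
> *If the library is not open, then she will not study in the library.*

Under the ASP they are represented by

$$\ell\leftarrow e\wedge o \qquad\qquad \neg\ell\leftarrow\neg o. \tag{1}$$

Whatever we learn about $e$ and $o$, these rules never contradict each other. Under the WCS, the second rule is not allowed, and the first rule alone makes $\ell$ false whenever $e$ is false. The behavior of (1) is recovered by

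$$\ell\leftarrow e\wedge o \qquad\qquad \ell\leftarrow u\wedge o, \tag{2}$$

where $u$ is a new atom that stays unknown. To write (2), we had to identify the reason why the rules in (1) never clash, namely the atom $o$.

Dietz Saldanha and Fandinno [5] showed that every program under the WCS can be represented under the ASP by its *definition completion*. The resulting program has linear size, contains no default negation, and has an answer set whichever input atoms are given as true, false or unknown. We call a program with the last two properties *consistent*. This paper asks whether consistent programs can be translated back. We allow arbitrary auxiliary atoms, but the input and output atoms must be kept. The results are as follows.

1. Every consistent program has a translation. A family of such programs has polynomial translations if and only if the reasons for the consistency of their outputs can be expressed by polynomial monotone circuits (Theorem 2).
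2. There are consistent programs with two rules and size $s$ whose translations have size at least $2^{s^{1/10-o(1)}}$. The same holds for the well-founded semantics, and for circuits over any finite set of truth values whose connectives are total and preserve the knowledge order (Theorem 4).
3. The *context operator* of Dietz Saldanha, Hölldobler and Pereira [6] closes the gap, and the number of its occurrences needed in the worst case is exactly the number $m$ of outputs. With $m$ occurrences there is an acyclic translation of at most quadratic size. With $m-1$, the size can be $2^{s^{\Omega(1)}}$, for every $m$ up to a fixed power of $s$ (Theorem 5).

It is well known that strong negation can be eliminated by renaming $\neg A$ into a new atom [10]. This splits each output into two atoms. Our results show that merging them again into one three-valued atom can be exponentially expensive.

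The succinctness results of Lifschitz and Razborov [18] and of Shen and Zhao [25] compare logic programs with propositional formulas and do not allow auxiliary atoms. Monotone circuit lower bounds were transferred to Datalog by Afrati, Cosmadakis and Yannakakis [1]. Closest to our work are the superpolynomial lower bounds for three-valued, or *hazard-free*, circuits by Ikenmeyer et al. [13] and Jukna [16]. These concern functions for which it is already hard for monotone circuits to recognize one of the two truth values. Such functions have no small consistent program either, so they do not distinguish the two semantics.

The third result contrasts with the behavior of Boolean negation. By the theorems of Markov [19] and Fischer [8], every Boolean circuit with $N$ inputs can be rewritten, at polynomial cost, to use only $\lceil\log_2(N+1)\rceil$ negations, however many outputs it has. Lower bounds on the number of negations, such as Jukna's for several outputs [15], are therefore at most logarithmic. Friedrichs, Függer and Lenzen [9] give a hierarchy for a hardware relative of the context operator, but it concerns which functions are computable, rather than size.

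Section 2 introduces the circuits that we need, and Section 3 the classes of programs. Section 4 presents the first two results, and Section 5 the third.

## 2 Preliminaries

### 2.1 Syntax and Three-valued Semantics

A *literal* is an atom $A$ or its strong negation $\neg A$, and we identify $\neg\neg A$ with $A$. *Formulas* are built from literals, $\top$ and $\bot$ by $\wedge$ and $\vee$. The negation of a formula is pushed to the atoms by De Morgan's laws. We write $[n]$ for $\{1,\dots,n\}$.

An *interpretation* $I$ is a set of literals without a complementary pair. A literal $L$ has the value $\top$ if $L\in I$, the value $\bot$ if $\neg L\in I$, and the value $\mathsf U$ otherwise. The connectives $\wedge$ and $\vee$ are the minimum and maximum in the *truth order* $\bot<\mathsf U<\top$. In the *knowledge order*, $\mathsf U$ lies below $\top$ and $\bot$, which are incomparable.

For any set $Z$ of literals over a given set $X$ of atoms, let

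$$\widehat Z=\{L \mid L\text{ is a literal over }X\text{ and }\neg L\notin Z\}.$$

Applying this operation twice returns $Z$. For an interpretation $J$, the set $\widehat J$ consists of the literals that are not false. Two interpretations satisfy $I\subseteq\widehat J$ iff $I\cup J$ has no complementary pair. In particular, $I\subseteq\widehat I$.

### 2.2 Monotone Circuits

A *monotone circuit* is a Boolean circuit built from variables and the constants $0,1$ by binary $\wedge$- and $\vee$-gates. Its size is the number of these gates. A monotone circuit $M$ *over the literals of $X$* has one variable for each literal over $X$. We write $M(Z)$ for its value when exactly the literals in $Z$ are set to $1$.

**Definition 1.** Let $\mathcal I$ and $\mathcal J$ be sets of interpretations over $X$. The circuit $M$ *separates* $\mathcal I$ from $\mathcal J$ iff $M(I)=1$ for all $I\in\mathcal I$ and $M(\widehat J)=0$ for all $J\in\mathcal J$.

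We can also evaluate $M$ in three-valued logic, giving each variable the value of its literal under $I$. By induction on the gates,

$$M\text{ evaluates to }\top\text{ iff }M(I)=1,\qquad M\text{ evaluates to }\bot\text{ iff }M(\widehat I)=0. \tag{3}$$

### 2.3 Persistent Circuits

The following notion allows us to treat several semantics at once. In a *persistent circuit*, each gate $g$ has a finite partially ordered set $D_g$ of truth values. The input gates are atoms. Input and output gates use $\{\top,\bot,\mathsf U\}$ with the knowledge order. Each gate that is not an input gate applies a total, order-preserving function to the values of at most two earlier gates. The *width* of the circuit is $\max_g|D_g|$. For instance, circuits built from $\wedge,\vee,\neg$ and the three truth constants are persistent circuits of width $3$.

The next lemma adapts the rectangle argument behind monotone interpolation [17]. The related game for three-valued formulas is studied in [14].

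**Lemma 1.** *Given a persistent circuit with $t$ gates and width $d$, there is a monotone circuit of size at most $td^4$ that has, for each output $g$, an output separating $\{I\mid g(I)=\top\}$ from $\{J\mid g(J)=\bot\}$.*

*Proof.* Say that two values *clash* if they have no common upper bound. For each gate $g$ and each clashing pair $x,y\in D_g$, we construct a node $M_{g,x,y}$ that separates $\{I\mid g(I)=x\}$ from $\{J\mid g(J)=y\}$.

For an input gate $A$, let $M_{A,\top,\bot}$ be the variable of $A$ and $M_{A,\bot,\top}$ the variable of $\neg A$.

Let $g$ apply $f$ to the gates $g_1,g_2$; the cases with fewer arguments are treated in the same way. Suppose that $f(x_1,x_2)=x$ and $f(y_1,y_2)=y$. Then $x_i$ and $y_i$ clash for some $i$. Otherwise they would have common upper bounds $z_1,z_2$, and $f(z_1,z_2)$ would lie above both $x$ and $y$. Choose such an index $i$ for each pair of tuples, and let

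$$M_{g,x,y}=\bigvee_{(x_1,x_2)\in f^{-1}(x)}\ \ \bigwedge_{(y_1,y_2)\in f^{-1}(y)} M_{g_i,x_i,y_i}.$$

If $g(I)=x$, the disjunct for $(g_1(I),g_2(I))$ is $1$ on $I$. If $g(J)=y$, then in every disjunct the conjunct for $(g_1(J),g_2(J))$ is $0$ on $\widehat J$.

There are at most $d^4$ pairs of argument tuples, and each is used for at most one pair $(x,y)$. Hence $g$ contributes at most $d^4$ gates. For an output $g$, take $M_{g,\top,\bot}$. ∎

## 3 Logic Programming

A *rule* has the form $L\leftarrow\varphi$, where the head $L$ is a literal and the body $\varphi$ is a formula. A *program* is a finite set of rules. In the terminology of [5], these are the basic, regular, normal nested programs. The size $|\Pi|$ of a program $\Pi$ is its number of occurrences of literals, constants and connectives.

Each program comes with disjoint sets $X$ of *input atoms* and $Y$ of *output atoms*. The output atoms occur in the program, and no input atom occurs in a head. All other atoms are *auxiliary*. An *input* is an interpretation over $X$. Two programs with the same $X$ and $Y$, each read under its own semantics, are *equivalent* iff they give each output atom the same value on every input.

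### 3.1 Answer Set Semantics

For a program $\Pi$ and an input $I$, let $\mathrm{Cn}(\Pi,I)$ be the least set of literals that contains $I$ and is closed under the rules of $\Pi$, where literals are treated as independent Boolean variables. If this set has no complementary pair, it is the unique answer set of $\Pi$ together with the facts $I$. Otherwise there is no answer set.

**Definition 2.** A program $\Pi$ is *consistent* iff $\mathrm{Cn}(\Pi,I)$ has no complementary pair for any input $I$.

### 3.2 Weak Completion Semantics

A *wc-program* $\mathcal P$ is a program whose heads are atoms. The usual restriction to conjunctive bodies can be met at linear cost by naming subformulas with auxiliary atoms.

An input $I$ is supplied by adding the fact $A\leftarrow\top$ for each $A\in I$ and the assumption $A\leftarrow\bot$ for each $\neg A\in I$. This explains why input atoms must not occur in heads: an atom that already has a rule is not affected by an assumption.

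Given an interpretation $K$, the operator $\Phi$ of [26] makes an atom true if one of its bodies is true under $K$. It makes the atom false if the atom has at least one rule and all its bodies are false under $K$. The operator is monotone with respect to $\subseteq$. Its least fixed point is the least model of the weak completion in Łukasiewicz logic [12], and we call it the *wc-model of $\mathcal P$ for $I$*.

The definition completion adds the rule $\neg A\leftarrow\neg(\varphi_1\vee\dots\vee\varphi_r)$ for each atom $A$ with bodies $\varphi_1,\dots,\varphi_r$, where $r\geq1$. In our notation, the main result of [5] reads as follows.

**Theorem 1 (Theorem 2 in [5]).** *The definition completion of a wc-program $\mathcal P$ is a consistent program of size $O(|\mathcal P|)$ that, under the ASP, is equivalent to $\mathcal P$ under the WCS.*

A wc-program can also be read under the *well-founded semantics*. In that case $\neg$ is understood as default negation, and the input atoms are held at their given values.

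**Lemma 2.** *As a function of the input, the wc-model of $\mathcal P$ is computed by a circuit with $O(|\mathcal P|^2)$ gates built from $\wedge,\vee,\neg,\top,\bot,\mathsf U$. The well-founded model is computed by such a circuit with $O(|\mathcal P|^3)$ gates.*

*Proof.* Hold the input atoms at their values and start all other atoms at $\mathsf U$. One application of $\Phi$ evaluates the disjunction of the bodies of each atom that has a rule, which takes $O(|\mathcal P|)$ gates. Each application before the fixed point decides a further atom, so $|\mathcal P|$ applications suffice.

The well-founded model is the limit of a sequence $K_0\subseteq K_1\subseteq\cdots$ with the same starting point [21]. Here $K_{i+1}$ is the least model, in the truth order, of the program in which every negative literal is replaced by its value under $K_i$. This model is obtained by starting the non-input atoms at $\bot$ and evaluating the rules at most $2|\mathcal P|$ times. The sequence becomes stationary after at most $|\mathcal P|$ steps. ∎

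### 3.3 Contextual Programs

A *contextual program* [6] is a wc-program whose bodies may also contain $\mathsf{ctxt}\,L$ and $\neg\,\mathsf{ctxt}\,L$ for literals $L$. The value of $\mathsf{ctxt}\,L$ is $\top$ if $L$ is true, and $\bot$ otherwise. The *contexts* of a program are its distinct expressions $\mathsf{ctxt}\,L$. A program is *acyclic* iff no atom depends on itself through the bodies of the rules. For an acyclic program, $\Phi$ has a unique fixed point, and this is the semantics used in [6].

We use a definition that covers acyclic contextual programs and arbitrary wc-programs together. Let $\mathcal P^K$ be the wc-program obtained by replacing each context of $\mathcal P$ by its value under $K$. We call $K$ a *model of $\mathcal P$ for $I$* iff $K$ is the wc-model of $\mathcal P^K$ for $I$. If $\mathcal P$ is acyclic, then so is $\mathcal P^K$, and hence the only model is the unique fixed point of $\Phi$. For equivalence we require that every input has a model, and that all its models give the outputs the required values.

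## 4 Translating from ASP to WCS

### 4.1 Characterization in Terms of Monotone Circuits

We begin with the renaming of [10]. Given a program $\Pi$, take a new atom $u$, and a new atom $L^*$ for each literal $L$ over the atoms of $\Pi$. Let $\varphi^*$ result from $\varphi$ by replacing each literal $L$ by $L^*$. The wc-program $\Pi^*$ consists of

- $L^*\leftarrow u$ for each such literal $L$,
- $L^*\leftarrow L$ for each such literal over the input atoms, and
- $L^*\leftarrow\varphi^*$ for each rule $L\leftarrow\varphi$ of $\Pi$.

**Lemma 3.** *In the wc-model of $\Pi^*$ for $I$, the atom $L^*$ is true if $L\in\mathrm{Cn}(\Pi,I)$, and unknown otherwise.*

*Proof.* The atom $u$ has no rule and stays unknown. Hence no atom $L^*$ becomes false. Whether $\varphi^*$ is true depends only on which starred atoms are true. Thus the iteration of $\Phi$ reproduces, on these atoms, the bottom-up computation of $\mathrm{Cn}(\Pi,I)$. ∎

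It remains to merge $q^*$ and $(\neg q)^*$ into the single atom $q$. No persistent gate can do this. It would have to map $(\top,\mathsf U)$ to $\top$ and $(\mathsf U,\top)$ to $\bot$, which leaves no possible value for $(\top,\top)$. The next theorem identifies what is needed in addition.

For a consistent program $\Pi$, let $\mathrm{wcs}(\Pi)$ be the least size of an equivalent wc-program. Let $\mathrm{sep}(\Pi)$ be the least size of a monotone circuit that has, for each $q\in Y$, an output $M_q$ separating the inputs that make $q$ true from those that make $q$ false. That $\mathrm{wcs}(\Pi)$ is finite also follows from Mukaidono's description of the regular ternary functions [20].

**Theorem 2.** *For every consistent program $\Pi$, both quantities are finite, and*

$$\mathrm{wcs}(\Pi)=O\big(|\Pi|+\mathrm{sep}(\Pi)\big),\qquad \mathrm{sep}(\Pi)=O\big(\mathrm{wcs}(\Pi)^2\big).$$

*Proof.* Let $M_q$ be the disjunction of the conjunctions $\bigwedge I$ over all inputs $I$ that make $q$ true. Suppose that $J$ makes $q$ false and $M_q(\widehat J)=1$. Then $I\cup J$ is an input for one of these $I$, and it yields both $q$ and $\neg q$. This contradicts consistency. Hence $\mathrm{sep}(\Pi)$ is finite.

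Now take a smallest separating circuit and write it as an acyclic wc-program with one atom per gate. Let $p_q$ name the output $M_q$. Add $\Pi^*$ and, for each $q\in Y$, the rules

$$q\leftarrow p_q\wedge q^* \qquad\qquad q\leftarrow\neg(\neg q)^*. \tag{4}$$

We apply (3) and Lemma 3 to the three possible values of $q$ in the answer set.

- If $q$ is true, then the first body is true.
- If $q$ is false, then $p_q$ is false and $(\neg q)^*$ is true, so both bodies are false.
- If $q$ is unknown, then the first body is not true and the second is unknown.

In each case $q$ has the same value in the wc-model. This proves the first bound. The second follows from Lemmas 2 and 1. ∎

**Example 1.** For the program (1), the single variable $o$ is a separating circuit. The rules (4) become $\ell\leftarrow o\wedge\ell^*$ and $\ell\leftarrow\neg(\neg\ell)^*$.

### 4.2 An Exponential Gap

We now consider rules whose consistency has no simple reason. Let $q$ stand for *the graph needs at least $k$ colors*. One rule concludes $q$ from a given clique with $k$ vertices. The other concludes $\neg q$ from a given coloring with $k-1$ colors. The bodies are the clique and coloring formulas known from proof complexity [17, 22].

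Let $2\le k\le n$. For distinct $v,w\in[n]$, the atom $e_{vw}=e_{wv}$ stands for an edge, and $e_{vv}$ abbreviates $\bot$. For use in Section 5, we provide $R$ *slots* in which a clique or a coloring can be given. For $c\in[R]$, let

$$\mathit{clq}^c=\bigwedge_{i\in[k]}\bigvee_{v\in[n]}a^c_{iv}\ \wedge\bigwedge_{1\le i<i'\le k}\ \bigwedge_{v,w\in[n]}\big(\neg a^c_{iv}\vee\neg a^c_{i'w}\vee e_{vw}\big),$$

$$\mathit{col}^c=\bigwedge_{v\in[n]}\bigvee_{i\in[k-1]}b^c_{vi}\ \wedge\bigwedge_{i\in[k-1]}\ \bigwedge_{1\le v<w\le n}\big(\neg b^c_{vi}\vee\neg b^c_{wi}\vee\neg e_{vw}\big).$$

The program $\Pi(n,k,R)$ consists of the rules

$$q\leftarrow\mathit{clq}^c\qquad\qquad\neg q\leftarrow\mathit{col}^c\qquad\qquad(c\in[R]).$$

Its output is $q$, all other atoms are input atoms, and its size is $O(Rk^2n^2)$. The program is consistent: if an input made both $\mathit{clq}^c$ and $\mathit{col}^{c'}$ true, then any two-valued extension of it would describe a graph with a $k$-clique and a proper $(k-1)$-coloring.

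We single out two kinds of inputs, called *tests*.

- Let $\alpha\subseteq[n]$ have $k$ elements. The *positive test* $\langle c,\alpha\rangle$ makes $e_{vw}$ true for all distinct $v,w\in\alpha$. It makes $a^c_{iv}$ true if $v$ is the $i$-th element of $\alpha$, and false otherwise.
- Let $\beta:[n]\to[k-1]$. The *negative test* $\langle c,\beta\rangle$ makes $e_{vw}$ false for all distinct $v,w$ with $\beta(v)=\beta(w)$. It makes $b^c_{vi}$ true if $\beta(v)=i$, and false otherwise.

All atoms not mentioned are unknown. Positive tests make $q$ true, and negative tests make $q$ false. Let $G_\alpha$ be the graph of all edges inside $\alpha$, and let $G_\beta$ be the graph of all edges $vw$ with $\beta(v)\ne\beta(w)$.

**Lemma 4.** *For every monotone circuit $N$ over the input literals of $\Pi(n,k,R)$, there is a monotone circuit $N'$ on graphs, of no larger size, such that for all tests*

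$$N(\langle c,\alpha\rangle)=1\ \Rightarrow\ N'(G_\alpha)=1,\qquad N(\widehat{\langle c,\beta\rangle})=0\ \Rightarrow\ N'(G_\beta)=0.$$

*Proof.* Let $Z_G$ consist of the atoms $e_{vw}$ with $vw\in G$, together with all literals $a^c_{iv}$ and $\neg a^c_{iv}$ of all slots. Let $N'(G)=N(Z_G)$, which only substitutes constants into $N$. The claim follows from $\langle c,\alpha\rangle\subseteq Z_{G_\alpha}$ and $Z_{G_\beta}\subseteq\widehat{\langle c,\beta\rangle}$. ∎

We use the bound of Razborov [23] and Alon and Boppana [2] in the form stated by Pudlák.

**Theorem 3 ([2, 22]).** *Let $k=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. Every monotone circuit that is $1$ on all $G_\alpha$ and $0$ on all $G_\beta$ has size $2^{\Omega((n/\log n)^{1/3})}$.*

**Theorem 4.** *For this $k$, the program $\Pi(n,k,1)$ is consistent, has two rules, and has size $O(n^{10/3})$. Each of the following quantities is at least $2^{\Omega((n/\log n)^{1/3})}$:*

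1. *$td^4$, for every persistent circuit with $t$ gates and width $d$ that computes the value of $q$;*
2. *the size of every wc-program that is equivalent to it under the WCS;*
3. *the size of every wc-program that is equivalent to it under the well-founded semantics.*

*Proof.* By Lemma 1, the circuit in item 1 gives a monotone circuit of size at most $td^4$ that separates the positive tests from the negative tests. Lemma 4 and Theorem 3 yield item 1. Items 2 and 3 then follow from Lemma 2. ∎

For programs with variables, the gap in size becomes a gap in expressive power. Call two function-free programs equivalent iff their ground instances over $[n]$ are equivalent for all sufficiently large $n$. Input predicates are three-valued, and built-in relations are evaluated during grounding.

**Corollary 1.** *There is a function-free program, with built-in order, successor and a marker for $k$, whose ground instances are consistent and which is not equivalent to any function-free program under the WCS or the well-founded semantics, whatever built-in relations the latter uses.*

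*Proof.* The large conjunctions and disjunctions in $\Pi(n,k,1)$ are bounded quantifiers of fixed nesting depth. Each can be evaluated by an auxiliary predicate, by recursion along the successor relation. These predicates occur only positively, so consistency is preserved. On the other hand, the ground instances of any fixed function-free program have size $n^{O(1)}$, and Theorem 4 applies. ∎

## 5 Translating from ASP to Contextual Programs

The context operator makes it possible to merge $q^*$ and $(\neg q)^*$ without a separating circuit.

**Proposition 1.** *Every consistent program $\Pi$ with $m$ outputs has an equivalent contextual program of size $O(|\Pi|)$ with $m$ occurrences of $\mathsf{ctxt}$. It also has an equivalent acyclic one of size $O(|\Pi|^2)$ with $m$ occurrences.*

*Proof.* Add to $\Pi^*$, for each $q\in Y$, the rules

$$q\leftarrow\mathsf{ctxt}\,q^*\qquad\qquad q\leftarrow\neg(\neg q)^*. \tag{5}$$

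The starred atoms have the values given by Lemma 3, whichever constants replace the contexts. Hence each input has exactly one model. If $q$ is true in the answer set, then the first body is true. Otherwise the first body is false, and $q$ takes the value of the second body. This value is $\bot$ if $\neg q$ is in the answer set, and $\mathsf U$ if it is not.

For the acyclic version, replace $\Pi^*$ by the circuit of Lemma 2, written with one atom per gate and with $u$ for the constant $\mathsf U$. ∎

**Example 2 (Ex. 1 continued).** For the program (1), the rules (5) are $\ell\leftarrow\mathsf{ctxt}\,\ell^*$ and $\ell\leftarrow\neg(\neg\ell)^*$. The special role of $o$ no longer has to be discovered. In the same way, one context reduces the translation of $\Pi(n,k,1)$ to linear size.

We will show that, in general, none of the $m$ contexts can be saved. Throughout this section, $h$ is a sufficiently large integer, and

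$$k=h^7+1,\qquad n=h^{18},\qquad R=h^4,\qquad 1\le m\le h.$$

We have not optimized these exponents. Let $\Pi_{m,h}$ be the union of $m$ copies of $\Pi(n,k,R)$ on disjoint atoms, with outputs $q_1,\dots,q_m$. It is consistent and has size $O(h^{55})$.

A program with $m-1$ contexts divides the inputs into at most $2^{m-1}$ classes, and on each class it behaves like a wc-program. The difficulty is that a class need not contain two inputs that differ in only one copy. Even a single context can impose a parity condition on all the outputs. We therefore cannot simply fix $m-1$ copies and apply Theorem 4. Instead, we draw two independent inputs from a suitable part of a class, and change one into the other copy by copy. The slots ensure that two tests of the same sign rarely contradict each other.

Let $\Omega$ be the set of tests of one copy. Let $\mu$ be the measure on $\Omega$ that spreads mass $1$ uniformly over the positive tests, and mass $1$ uniformly over the negative tests. Thus $\mu(\Omega)=2$. Each element of $\Omega^m$ is an input of $\Pi_{m,h}$.

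### 5.1 A Single Copy

The first lemma is Razborov's approximation argument [23], following the presentation in [3]. We include the proof for our parameters.

**Lemma 5.** *For every monotone circuit $N'$ on graphs of size at most $t$, there is a family $\mathcal T$ of subsets of $[n]$, each with at most $h$ elements, such that for uniformly random $\alpha$ and $\beta$:*

1. $\Pr[N'(G_\alpha)=1\text{ and }\alpha\text{ contains no member of }\mathcal T]\le th^{-h}$;
2. $\Pr[N'(G_\beta)=0\text{ and }\beta\text{ is injective on some member of }\mathcal T]\le th^{-h}$.

*Proof.* Let $\sigma=h^{2h}\geq h!\,(h-1)^h$. By the sunflower lemma [7], any family of more than $\sigma$ sets of size at most $h$ has $h$ members whose pairwise intersections all equal one set, the *core*.

We assign a family of at most $\sigma$ sets to each node of $N'$. The constants $0$ and $1$ receive $\emptyset$ and $\{\emptyset\}$, and the variable of the edge $vw$ receives $\{\{v,w\}\}$. At an $\vee$-gate, take the union of the two families. At an $\wedge$-gate, take all unions of a member of one family with a member of the other, and discard those with more than $h$ elements. In both cases, as long as more than $\sigma$ sets remain, replace the $h$ members of a sunflower by their core. Each gate involves at most $\sigma^2$ discards and at most $\sigma^2$ replacements. Let $\mathcal T$ be the family at the output.

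Suppose that $\alpha$ contains no discarded set. By induction, whenever a node is $1$ on $G_\alpha$, the set $\alpha$ contains a member of the family of that node. A given discarded set lies in $\alpha$ with probability at most $(k/n)^{h+1}$. Since $\sigma^2(k/n)^{h+1}\le h^{-h}$, item 1 follows.

Say that a replacement *fails* for $\beta$ if $\beta$ is injective on the core, but on none of the $h$ members. Suppose that no replacement fails. By induction, whenever $\beta$ is injective on a member of the family of a node, that node is $1$ on $G_\beta$.

Given an injective coloring of the core, the events that $\beta$ is not injective on the individual members are independent. Each has probability at most $h^2/(k-1)=h^{-5}$. A replacement therefore fails with probability at most $h^{-5h}$. Since $\sigma^2h^{-5h}=h^{-h}$, item 2 follows. ∎

Given a random test $\eta$, call an edge $vw$ *heavy* iff, with probability at least $h^{-6}$, the test $\eta$ is negative and its coloring gives $v$ and $w$ the same color.

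**Lemma 6.** *If $\Pr[\eta=\omega]\le4^h\mu(\omega)$ for all $\omega\in\Omega$, then some set of at most $10h^7$ vertices meets every heavy edge.*

*Proof.* Take a maximal matching of heavy edges, say with $f$ edges. Let $\Lambda$ be the number of these edges whose endpoints have the same color under $\eta$, with $\Lambda=0$ if $\eta$ is positive. Then $\mathbb E[\Lambda]\ge fh^{-6}$.

Under a uniform coloring, the $f$ edges are monochromatic independently, each with probability $h^{-7}$. Hence

$$\mathbb E[2^\Lambda]\le1+4^h(1+h^{-7})^f\le2^{\,2h+1+2fh^{-7}}.$$

By Jensen's inequality, $fh^{-6}\le2h+1+2fh^{-7}$, and so $f\le5h^7$. The endpoints of the matching form the required set. ∎

The next lemma shows that a small circuit rarely separates two independent tests, even if the circuit is chosen using partial information about both. Let $\xi$ be a random test and $x$ a random variable with finitely many values. A value of $x$ is *typical* iff, conditioned on this value, $\xi$ equals each $\omega\in\Omega$ with probability at most $4^h\mu(\omega)$. We call the pair $(\xi,x)$ *spread* iff

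- (a) $\Pr[\xi=\omega]\le\mu(\omega)$ for all $\omega\in\Omega$, and
- (b) $x$ is typical with probability at least $1-2^{-h}$.

**Lemma 7.** *Let $(\xi,x)$ and $(\eta,y)$ be independent spread pairs. For all values of $x$ and $y$, let $N_{x,y}$ be a monotone circuit of size at most $h^{h/2}$ over the input literals of one copy. Then, with an absolute implied constant,*

$$\Pr\big[N_{x,y}(\xi)=1\text{ and }N_{x,y}(\widehat\eta)=0\big]=O(h^{-4}).$$

*Proof.* We split the event according to the signs of the two tests.

*The tests have the same sign.* If they use different slots, then $\xi\cup\eta$ has no complementary pair. In that case $\xi\subseteq\widehat\eta$, and the event is impossible by monotonicity. By independence and (a), the tests have the same sign and the same slot with probability at most $1/R=h^{-4}$.

*The test $\xi=\langle c,\alpha\rangle$ is positive and $\eta=\langle c',\beta\rangle$ is negative.* Apply Lemma 4 and then Lemma 5 to $N_{x,y}$. This gives a circuit $N'_{x,y}$ and a family $\mathcal T_{x,y}$, which we order arbitrarily. The event implies $N'_{x,y}(G_\alpha)=1$ and $N'_{x,y}(G_\beta)=0$. Call an edge *$y$-heavy* iff it is heavy for the distribution of $\eta$ given $y$. One of the following four cases must occur.

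1. *One of $x,y$ is not typical.* By (b), this has probability at most $2^{1-h}$.

2. *Both are typical, and $\alpha$ or $\beta$ belongs to the corresponding event of Lemma 5.* Given $(x,y)$, the test $\xi$ is distributed as it is given $x$, and $\eta$ as it is given $y$. The probability is therefore at most $2\cdot4^h\cdot h^{h/2}\cdot h^{-h}=2(16/h)^{h/2}$.

3. *The value $y$ is typical and $\alpha$ contains a $y$-heavy edge.* Then $\alpha$ meets the set given by Lemma 6, which depends only on $y$. Since $\xi$ is independent of $y$, condition (a) bounds the probability by $10h^7\cdot k/n\le20h^{-4}$.

4. *There is a member of $\mathcal T_{x,y}$ inside $\alpha$, the first such member $T$ contains no $y$-heavy edge, and $\beta$ is not injective on $T$.* The set $T$ is determined by $(\xi,x,y)$. Given these variables, $\eta$ is distributed as it is given $y$. A union bound over the edges inside $T$ bounds the probability by $h^2\cdot h^{-6}$.

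The sum of these four bounds is $O(h^{-4})$.

*The test $\xi$ is negative and $\eta$ is positive.* In $N_{x,y}$, exchange $\wedge$ with $\vee$, the constant $0$ with $1$, and the variable of each literal with that of its complement. The resulting monotone circuit has the same size and computes $Z\mapsto1-N_{x,y}(\widehat Z)$. In the event considered, it is $1$ on $\eta$ and $0$ on $\widehat\xi$. The previous argument now applies, with the two pairs interchanged. ∎

### 5.2 One Context for Each Output

**Proposition 2.** *Let $W\subseteq\Omega^m$ satisfy $\mu^m(W)\ge2$. Then there is a $j\in[m]$ such that no monotone circuit of size at most $h^{h/2}$ separates the inputs in $W$ that make $q_j$ true from the inputs in $W$ that make $q_j$ false.*

*Proof.* We first fix some copies so that the remaining ones are well distributed. This is a variant of the density restoration used in communication complexity [11].

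For $S\subseteq[m]$ and $z\in\Omega^{[m]\setminus S}$, let $W_z\subseteq\Omega^S$ be the set of tuples that complete $z$ to an element of $W$. Let $\theta_r=1+(r+1)/(m+1)$. Choose $S$ and $z$, with $|S|$ as small as possible, such that

$$\mu^S(W_z)\ge\theta_{|S|}.$$

The set $S=[m]$ satisfies this inequality because $\theta_m=2$. The empty set does not, because $\theta_0>1$. After renumbering the copies, $S=[r]$ with $1\le r\le h$.

Draw $\xi=(\xi_1,\dots,\xi_r)$ and $\eta=(\eta_1,\dots,\eta_r)$ independently from $W_z$, with probabilities proportional to $\mu^S$. By the minimality of $S$, for every $j\in S$ and $\omega\in\Omega$,

$$\Pr[\xi_j=\omega]=\mu(\omega)\,\frac{\mu^{S\setminus\{j\}}(W_{z,\omega})}{\mu^S(W_z)}\le\mu(\omega)\,\frac{\theta_{r-1}}{\theta_r}\le\Big(1-\frac1{4h}\Big)\mu(\omega). \tag{6}$$

Here $W_{z,\omega}$ is obtained by also fixing copy $j$ to $\omega$. Summing (6) over the tests of one sign shows that the other sign has probability at least $1/(4h)$. Hence

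$$\Pr[\xi_1\text{ is positive and }\eta_1\text{ is negative}]\ge\frac1{16h^2}. \tag{7}$$

We claim that $(\xi_j,\xi_B)$ is spread for every $j\in S$ and $B\subseteq S\setminus\{j\}$, where $\xi_B$ is the restriction of $\xi$ to $B$. Condition (a) follows from (6). For (b), note that $2^{-|B|}\mu^B$ is a probability measure. So, except with probability $2^{-h}$, the value $x$ of $\xi_B$ satisfies

$$\Pr[\xi_B=x]\ge2^{-h-|B|}\mu^B(x).$$

Since $\mu^S(W_z)\ge1$, we also have

$$\Pr[\xi_B=x\text{ and }\xi_j=\omega]\le2^{r-|B|-1}\mu^B(x)\,\mu(\omega).$$

For such $x$, the conditional probability of $\xi_j=\omega$ is thus at most $2^{r+h-1}\mu(\omega)\le4^h\mu(\omega)$. This proves the claim, which holds equally for $\eta$.

Now suppose that a circuit of size at most $h^{h/2}$ separates the inputs in $W$ according to $q_1$. Substitute $z$ for the literals of the copies outside $S$, and call the result $M$. In the event (7), we have $M(\xi)=1$. We also have $M(\widehat\eta)=0$, because $z\subseteq\widehat z$ and the circuit is monotone. Consider the sets of literals

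$$H_j=(\widehat{\eta_1},\dots,\widehat{\eta_j},\xi_{j+1},\dots,\xi_r)\qquad(0\le j\le r).$$

As $H_0=\xi$ and $H_r=\widehat\eta$, the event (7) implies that $M(H_{j-1})=1$ and $M(H_j)=0$ for some $j$.

Fix $j$, and let $x=(\xi_{j+1},\dots,\xi_r)$ and $y=(\eta_1,\dots,\eta_{j-1})$. Let $N_{x,y}$ be the circuit obtained from $M$ by substituting $\widehat y$ for the copies before $j$ and $x$ for the copies after $j$. Then

$$M(H_{j-1})=N_{x,y}(\xi_j),\qquad M(H_j)=N_{x,y}(\widehat{\eta_j}).$$

The pairs $(\xi_j,x)$ and $(\eta_j,y)$ are independent and spread. By Lemma 7, the value of $M$ drops from $1$ to $0$ at step $j$ with probability $O(h^{-4})$. Summing over the at most $h$ steps bounds the probability in (7) by $O(h^{-3})$. For large $h$, this is a contradiction. ∎

We can now determine the number of contexts that a translation needs.

**Theorem 5.**

1. *Every consistent program $\Pi$ with $m$ outputs has an equivalent acyclic contextual program of size $O(|\Pi|^2)$ with $m$ occurrences of $\mathsf{ctxt}$.*
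2. *For all sufficiently large $h$ and all $1\le m\le h$, the program $\Pi_{m,h}$ is consistent, has $m$ outputs, and has size $O(h^{55})$. Every equivalent contextual program with fewer than $m$ contexts has size at least $2^h$. This holds for acyclic programs, and also for cyclic ones with the models defined in Section 3.3.*

*Proof.* Item 1 is contained in Proposition 1. For item 2, let $\mathcal P$ be an equivalent contextual program with at most $m-1$ contexts.

For each input in $\Omega^m$, choose a model $K$ of $\mathcal P$, and classify the input by the values of the contexts under $K$. There are at most $2^{m-1}$ classes, and $\mu^m(\Omega^m)=2^m$. Hence some class $W$ satisfies $\mu^m(W)\ge2$.

The program $\mathcal P^K$ is the same wc-program $\mathcal Q$ for all inputs in $W$. Its size is at most $|\mathcal P|$, and on these inputs its wc-model gives every output the correct value. Apply Lemmas 2 and 1 to $\mathcal Q$. For each $j$, we obtain a monotone circuit of size $O(|\mathcal P|^2)$ that separates the inputs in $W$ according to $q_j$. By Proposition 2, $|\mathcal P|=\Omega(h^{h/4})$, which exceeds $2^h$ for large $h$. ∎

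The proof uses only that a context has two possible values. The lower bound therefore also holds if the $m-1$ contexts are replaced by arbitrary two-valued functions of the input.

## 6 Conclusions and Future Work

Consistent programs under the ASP and wc-programs define the same propositional functions of three-valued inputs, but at very different costs. The definition completion is linear. Any translation in the opposite direction that keeps the input and output atoms yields a monotone circuit separating the reasons for a conclusion from the reasons against it. This can require exponential size, already for two rules, and for function-free programs it can be impossible.

The context operator was introduced into the WCS to model default reasoning. Theorem 5 shows that it also matters when no conclusion is ever withdrawn. The programs $\Pi_{m,h}$ can be translated without any context, yet a polynomial translation needs all $m$ of them. In particular, the theorems of Markov and Fischer have no counterpart for the context operator.

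Two questions remain open. The first is the exact worst-case size of a translation: by Theorem 2 this is a problem about monotone circuits, and our exponents are unlikely to be optimal. The second is to find useful classes of consistent programs with small separating circuits. Monotone interpolation for resolution [17, 22, 24] suggests that such circuits could be extracted from suitable proofs of consistency.
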